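# Holographic Features and the Price of Kinks: Generalization at Every Local Minimum of a Randomly Anchored ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

At a differentiable minimum, a homogeneous deep network coincides with the optimal linear model on the gradient features of any one layer. Does it also generalize like that model? The features were learned from the training labels, and ReLU minima need not be differentiable. We address both difficulties for ReLU networks of any depth and width, trained with a smooth convex loss and a quadratic penalty centered at a Gaussian initialization. With high probability, every exact local minimum obeys a generalization bound with two parts. The first adds up the complexities that the layers' linear models would have if their features had been fixed in advance. The second is a price for *kinks*, the pre-activations that vanish on training examples. This price is at most the number of independent kinks times the depth, up to logarithmic factors. Under a linear independence condition it can be bounded without counting kinks. For $N$ units with output sensitivity $O(N^{-1/2})$, and with bounded residuals, conditioning and cross-layer curvature, it then adds $O(\sqrt N/\lambda)$ to the error, where $\lambda$ is the strength of the penalty. A network with some fixed weights shows that the threshold $\lambda\approx\sqrt N$ is sharp up to logarithms.

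## 1 INTRODUCTION

Deep learning is often described as learning features and then fitting a linear model to them. Zinkevich, Davies and Schuurmans [29] made this description exact. They took the features to be the partial derivatives of the output with respect to the parameters. They showed that a homogeneous network at a differentiable stationary point is the optimal linear model on the features of any ordered cut, and called these features *holographic*. The associated kernel was later studied as the final tangent kernel, or after kernel [21, 22].

The description would explain much more if the network inherited the statistical guarantees of its linear models. Two things stand in the way. First, those guarantees assume features chosen before the labels are seen. The experiments in [29] avoid this problem by splitting the data. Second, ReLU training tends to stop where the network is not differentiable [18], and the theorems of [29] exclude such points.

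Existing generalization bounds do not close this gap. Some involve a product of layer norms [2]. Others need control of a neighborhood of the trained network [16, 19, 28], or scale inversely with the size of the pre-activations [24]. Two results are closest to ours. Kharel et al. [17] bound the expected gap of ridge-regularized least squares by an effective dimension of the trained features and Hessian. They assume a fixed design, strongly log-concave noise and twice differentiable minima, and they need the selected predictions to be weakly differentiable in the labels. Clerico et al. [10] follow the density of a random initialization through gradient descent. Their bound needs a twice differentiable objective and its Hessian along the whole trajectory.

In this paper we consider a penalty centered at the random initialization, as in [14, 25]. We prove a bound that holds for all exact local minima at once, differentiable or not (Theorem 10). Every quantity in it is evaluated at the trained weights on the training data. Without kinks, the complexity of the network is exactly the sum of the complexities of its layers' linear models. With kinks there is an additional price, for which we give two upper bounds. Theorem 14 shows that this price is real: for networks that may contain fixed weights, the purely linear bound is false once the number of units exceeds $\lambda^2$ by logarithmic factors.

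Several ingredients have earlier sources. Changing variables from a random perturbation to the resulting optimizer is standard in objective perturbation [9] and randomized maximum likelihood [1], and was developed for nonsmooth convex programs in [27]. Turning a density ratio into a bound for one predictor follows [5, 10]. Log-determinants appear as complexity measures in [23, 26]. The block structure of ReLU Hessians was observed in [7], and Fischer's inequality was applied to Laplace approximations in [15]. We also use ideas from generic semialgebraic optimization [11], sample compression [20] and the counting of activation patterns [3].

The obstacle specific to our problem is that a minimum with kinks has neither a density nor a Hessian. It lies on a lower-dimensional set that depends on the data and can have exponentially many pieces. Most of our work goes into bounding what such sets can reveal about the sample.

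## 2 FEATURES AND KINKS

Consider one weight with a Gaussian anchor $a$, and minimize $c\,\mathrm{relu}(w)+\frac\lambda2(w-a)^2$ with $c>0$. Every anchor in $[0,c/\lambda]$ gives the solution $w=0$. A value that had probability zero before training now has probability of order $c/\lambda$. No second derivative on either side of zero records this.

Now imagine $N$ units, each of which affects the output with a coefficient of size $N^{-1/2}$. The feature vector has norm of order one, so the usual bounds for linear models predict a gap of order $1/\lambda$. However, each training example drives about $\sqrt N/\lambda$ pre-activations to exactly zero, and a fresh example meets none. Once $N$ exceeds $\lambda^2$, the weights mark which examples were in the training set. Our lower bound shows that later layers can read these marks. Our upper bound shows that, once the marks are paid for, the linear models account for everything else.

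## 3 FORMALISM

### 3.1 NETWORKS

Our networks allow shared and fixed weights, as in the residual and convolutional networks of [29].

**Definition 1** *A **network** is a directed acyclic graph. Each input vertex carries a measurable function of the instance $x$. Every other vertex applies the identity or $\mathrm{relu}$ to the weighted sum of its predecessors, called its **pre-activation**. The output vertex applies the identity and has value $M_w(x)$. Each edge weight is either a constant or a coordinate of $w\in\mathbf R^p$. The coordinates are partitioned into **blocks** $w_1,\dots,w_L$, and no path contains two edges from the same block. There are $N$ ReLU units, at most $D$ of them on any path.*

Usually the blocks are the layers. Biases, fixed scale factors and leaky ReLUs can all be expressed in this way.

### 3.2 ANCHORED TRAINING

The data $\mathcal D=((x_i,y_i))_{i=1}^m$ consist of independent examples. They need not be identically distributed, so fixed designs are included. The loss $\ell(y,\cdot)$ is convex and twice continuously differentiable, as in least squares, logistic and Poisson regression.

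Fix $\lambda,\tau>0$. Draw the **anchor** $a\sim\mathcal N(0,\tau^2I)$ independently of $\mathcal D$, and write $\varphi$ for its density. The objective is

$$J(w)=\mathcal L(w)+\frac\lambda2\|w-a\|^2,\qquad \mathcal L(w)=\sum_{i=1}^m\ell(y_i,M_w(x_i)).$$

The loss is summed, so a constant penalty per example means that $\lambda$ is proportional to $m$. We write $M_i=M_w(x_i)$, $r_i=-\ell'(y_i,M_i)$ and $\ell_i''=\ell''(y_i,M_i)$.

### 3.3 GATES, KINKS, GENERATED FEATURES

For a pair $\alpha=(u,i)$ of a ReLU unit and an example, let $z_\alpha(w)$ be the pre-activation. A **gate pattern** $\theta$ assigns $0$ or $1$ to each pair. Replacing $\mathrm{relu}(z_\alpha)$ by $\theta_\alpha z_\alpha$ gives functions $z^\theta_\alpha$, $M_i^\theta$, $\mathcal L^\theta$ and $J^\theta$. The first two are polynomials that are affine in each block. The actual pattern is $g(w)_\alpha=\mathbf 1[z_\alpha(w)>0]$.

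**Definition 2** *A **kink** of $w$ is a pair $\alpha$ with $z_\alpha(w)=0$. Let $\mathcal G(w)$ be the set of patterns that agree with $g(w)$ outside the kinks. With $g=g(w)$, put*

$$f_i=\nabla M_i^{g}(w),\qquad \nabla z_\alpha(w)=\nabla z_\alpha^{g}(w).$$

*We call $f_i$ the **generated features** of $x_i$. Let $S(w)$ be the lexicographically first set of kinks whose gradients form a basis for the span of all kink gradients, and let $k(w)=|S(w)|$.*

These are the gradients that backpropagation returns with $\mathrm{relu}'(0)=0$. When $k(w)=0$, the features are true partial derivatives and agree with those of [29]. All patterns in $\mathcal G(w)$ give the same vertex values at $w$. By continuity, $g(v)\in\mathcal G(w)$ for all $v$ near $w$.

## 4 THE COMPLEXITY OF A MINIMUM

Let $f_{i,j}$ be the part of $f_i$ in block $j$. Let $K_j$ be the $m\times m$ matrix with entries $\sqrt{\ell''_i\ell''_{i'}}\,\langle f_{i,j},f_{i',j}\rangle$.

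**Definition 3** *The **holographic complexity** of $w$ is*

$$H(w)=\sum_{j=1}^L\left[\ln\det\Big(I+\frac{K_j}{\lambda}\Big)+\frac{\langle w_j,w_j-a_j\rangle}{\tau^2}\right].$$

To interpret this, take a local minimum with $k(w)=0$. Then $w_j$ is the unique solution of the convex problem

$$\min_v\ \sum_i\ell\big(y_i,\ M_i+\langle v-w_j,f_{i,j}\rangle\big)+\frac\lambda2\|v-a_j\|^2 .$$

If block $j$ is an ordered cut, the prediction here is just $\langle v,f_{i,j}\rangle$, and this is the holographic linear model of [29]. The $j$th summand of $H$ is what Definition 3 would assign to that linear model if its features had been given in advance.

We next define the price of kinks. It involves the curvature across blocks,

$$b(w)=\frac1\lambda\max_{\theta\in\mathcal G(w)}\Big\|\sum_ir_i\nabla^2M_i^\theta(w)\Big\|_{\rm op},\qquad \beta(w)=\Big(1+\frac{1+b(w)}{2L}\Big)^{2L}.$$

Note that $\ln\beta\le\min\{1+b,\ 2L\ln(2+b)\}$.

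The **level** of a unit is the last block that occurs on a path into it. A unit of level $j$ is **direct** if no path into it meets another ReLU unit after an edge of block $j$. Its pre-activation then has the form $z_\alpha=\langle w_j,h_\alpha\rangle+c_\alpha$, where $h_\alpha$ and $c_\alpha$ depend only on the instance and on earlier blocks. We regard the **input vector** $h_\alpha$ as a vector in $\mathbf R^p$ supported on block $j$. In fully connected, convolutional and residual networks with all layers trained, every ReLU unit is direct.

**Definition 4** *Let $k=k(w)\ge1$, and put*

$$P_1(w)=k\,\big[\ln(mp\beta)+(D+1)\ln(4eNL)\big].$$

*Call $w$ **regular** if all kinks with nonzero gradient are at direct units and have linearly independent input vectors. In that case these kinks are exactly $S(w)$. Let $\Gamma$ and $\Gamma_0$ be the Gram determinants of $(\nabla z_\alpha)_{\alpha\in S(w)}$ and $(h_\alpha)_{\alpha\in S(w)}$. Let $d^\theta_{u,i}$ be the derivative of $M_i^\theta$ with respect to the output of unit $u$. Put*

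$$\gamma=\max_{(u,i)\in S(w),\ \theta\in\mathcal G(w)}|r_i\,d^\theta_{u,i}|,\qquad \kappa=\Big(\frac{\Gamma}{\sqrt{\Gamma_0}}\Big)^{1/k},\qquad P_2(w)=\frac{6Nm\gamma\kappa\beta}{\lambda\tau}.$$

*The **price** $P(w)$ is $\min\{P_1,P_2\}$ if $w$ is regular and $P_1$ otherwise. If $k(w)=0$, then $P(w)=0$.*

Here $\gamma$ is the largest force that an example exerts on a unit at a kink, and $\kappa$ measures conditioning. If all kinks are in a fully connected first layer with inputs of norm at most one, then $\kappa\le1$ by Hadamard's inequality.

## 5 THE GEOMETRY OF NONSMOOTH MINIMA

Proofs not given in the text are in the appendices. We first find a replacement for the equation $\nabla J=0$.

**Lemma 5** *For every $w$, every $\theta\in\mathcal G(w)$ and every $i$,*

$$\nabla M_i^\theta(w)=f_i+\sum_{u:\ z_{u,i}(w)=0}\theta_{u,i}\,d^\theta_{u,i}\,\nabla z_{u,i}(w).\tag{1}$$

*If $w$ is a local minimum, there are convex weights $(c_\theta)_{\theta\in\mathcal G(w)}$ with $\sum_\theta c_\theta\nabla J^\theta(w)=0$. Consequently*

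$$\lambda(a-w)=\nabla\mathcal L^{g(w)}(w)+\sum_{\text{kinks }\alpha}\mu_\alpha\nabla z_\alpha(w),\qquad|\mu_{u,i}|\le\max_{\theta\in\mathcal G(w)}|r_i\,d^\theta_{u,i}|.\tag{2}$$

At a minimum with kinks, the curvature is nonnegative only in the directions that preserve the kinks. The next lemma still separates the blocks.

**Lemma 6** *Let $G\succeq0$. Let $X$ be symmetric with zero diagonal blocks and $\|X\|_{\rm op}\le b$. Suppose that the compression $Q$ of $I+G+X$ to a subspace of codimension $k$ is positive definite. Then*

$$\det Q\le\Big(1+\frac{1+b}{2L}\Big)^{2Lk}\prod_{j=1}^L\det(I+G_{jj}).$$

For a set $S$ of $k$ pairs, let $I(S)$ be the set of examples that occur in $S$. Define

$$V_S=\{v:\ z_\alpha(v)=0\text{ for }\alpha\in S,\ \text{ and }(\nabla z_\alpha(v))_{\alpha\in S}\text{ is linearly independent}\}.$$

Let $\mathcal N_S(v)$ be the span of these gradients, and let $\sigma$ be $(p-k)$-dimensional Hausdorff measure. The set $V_S$ depends on the data only through the examples in $I(S)$.

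**Lemma 7** *Fix $\mathcal D$ and $S$, and let $F\ge0$ be a Borel function. For a local minimum $w$ with $S(w)=S$, let $\nu_w$ be the projection of $a-w$ onto $\mathcal N_S(w)$. Summing over these minima,*

$$\mathbf E_a\sum_{w}\frac{F(w,\nu_w)}{\varphi(a)\,\beta(w)^k\prod_j\det(I+K_j/\lambda)}\ \le\ \int_{V_S}\int_{\mathcal N_S(v)}F(v,\nu)\,d\nu\,d\sigma(v).$$

The proof bounds each such sum by a measurable one, so expectations of sums over minima may be read as outer expectations. It remains to bound the size of $V_S$.

**Lemma 8** *For every set $S$ of $k\ge1$ pairs,*

$$\int_{V_S}\varphi\,d\sigma\le(2\pi\tau^2)^{-k/2}\big[pL(4eNL)^D\big]^k.\tag{3}$$

*If all units in $S$ are direct, and $\Gamma,\Gamma_0$ are the Gram determinants for $S$, then also*

$$\int_{V_S}\varphi\sqrt{\Gamma_0/\Gamma}\;d\sigma\le(2\pi\tau^2)^{-k/2}.\tag{4}$$

## 6 GENERALIZATION

A **test** is a measurable function $\mathcal E(w,\mathcal D)\ge0$ with $\mathbf E_{\mathcal D}\,\mathcal E(w,\mathcal D)\le1$ for each fixed $w$. Every high-probability guarantee for a fixed network, or for fixed features, gives a test: divide the indicator of failure by the bound on its probability. Let $\mathcal E_I$ be the average of $\mathcal E$ over a fresh draw of the examples in $I$.

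**Theorem 9** *In the setting of Section 3, every test satisfies*

$$\mathbf E_{\mathcal D,a}\sum_{w\text{ a local minimum of }J}\mathcal E_{I(S(w))}(w,\mathcal D)\ e^{\,k(w)-H(w)-P(w)}\ \le\ 5 .$$

*Suppose also that replacing one example changes $\ln\mathcal E$ by at most $1$. Then with probability at least $1-\delta$, every local minimum satisfies*

$$\ln\mathcal E(w,\mathcal D)\le H(w)+P(w)+\ln(5/\delta).\tag{5}$$

Fix any measure of error with values in $[0,1]$, such as the zero-one error. Let $\widehat R(w)$ be its training average and $R(w)$ the expectation of that average on fresh data. Our main result is the following.

**Theorem 10** *In the setting of Section 3, fix $t\in(0,1]$. With probability at least $1-\delta$ over the data and the anchor, every local minimum $w$ of $J$ satisfies*

$$R(w)\le(1+t)\widehat R(w)+\Big(1+\frac1t\Big)\frac{H(w)+P(w)+\ln(5/\delta)}{m}.$$

*Proof.* For a random variable $\xi\in[0,1]$, convexity gives $\mathbf Ee^{-t\xi}\le\exp(-(1-e^{-t})\mathbf E\xi)$. Hence $\mathcal E=\exp\big(m(1-e^{-t})R-mt\widehat R\big)$ is a test to which (5) applies. Now use $1-e^{-t}\ge t/(1+t)$. ∎

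The theorem makes no assumption about how the minimum is found or selected, or about how far the features move during training.

### 6.1 APPLICATION TO HOMOGENEOUS NETWORKS

When every block is a cut, $H$ depends only on the outputs and the generated features.

**Corollary 11** *Use the logistic loss, and suppose that every path from an input to the output has exactly one edge from each block. Let $\bar G^2=\frac1m\sum_i\|f_i\|^2$. At every local minimum,*

$$H(w)=\sum_j\ln\det\Big(I+\frac{K_j}\lambda\Big)+\frac L{\lambda\tau^2}\sum_ir_iM_i\ \le\ \frac m\lambda\Big(\frac{\bar G^2}4+\frac{0.3L}{\tau^2}\Big).$$

*With probability at least $1-\delta$, every local minimum that is regular or has $k=0$ satisfies*

$$R\le2\widehat R+\frac1\lambda\Big(\frac{\bar G^2}{2}+\frac{0.6L}{\tau^2}+\frac{12N\gamma\kappa\beta}{\tau}\Big)+\frac{2\ln(5/\delta)}m,$$

*where the term containing $N$ is omitted if $k=0$.*

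*Proof.* Each $M_i^\theta$ is linear in each block, so $\langle w,\nabla M_i^\theta(w)\rangle=LM_i$ for $\theta\in\mathcal G(w)$. Pairing $\sum_\theta c_\theta\nabla J^\theta(w)=0$ with $w$ gives $\lambda\langle w,w-a\rangle=L\sum_ir_iM_i$. Next use $\ln\det(I+K)\le\operatorname{tr}K$, $\ell''\le1/4$, and $r_iM_i\le\sup_s s/(1+e^s)<0.3$. Apply Theorem 10 with $t=1$. ∎

The term $\bar G^2/\lambda$ has the form of the stability bound for convex regularized learning [8], with the radius of the learned features in place of the radius of the inputs.

### 6.2 REUSING THE FEATURES

One question in [29] is whether extracted features can be used reliably in other models. Theorem 9 bounds the cost of doing so on the same data. Let $\tilde f_w(x)$ be the generated features of $x$, projected onto a ball of fixed radius $B$.

**Corollary 12** *Fix $t\in(0,1]$, a radius $B'$, and an error measure with values in $[0,1]$ that is $1$-Lipschitz in the prediction. With probability at least $1-\delta$, the following holds for every local minimum $w$ and every $\|v\|\le B'$. The expected error of $x\mapsto\langle v,\tilde f_w(x)\rangle$ exceeds its training error by at most*

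$$\frac{2BB'}{\sqrt m}+\frac t8+\frac{H(w)+P(w)+\ln(5/\delta)}{tm}.$$

*Proof.* Let $Z(w,\mathcal D)$ be the supremum of this excess over $v$. For fixed $w$, the Rademacher bound [4] gives $\mathbf EZ\le2BB'/\sqrt m$. One example changes $Z$ by at most $1/m$. By the bounded differences inequality, $\exp(tm(Z-\mathbf EZ)-t^2m/8)$ is a test. Apply (5). ∎

Taking $\mathcal E=1$ in Theorem 9 and applying Markov's inequality constrains the landscape itself.

**Corollary 13** *With probability at least $1-\delta$, both of the following hold. For every real $C$, at most $5e^C/\delta$ local minima have $H+P\le C$. Every regular local minimum has $k\le H+P_2+\ln(5/\delta)$.*

## 7 LOWER BOUNDS

In this section the loss is logistic, the error is the zero-one error, $\lambda\ge1$ and $m\ge2$.

**Theorem 14** *Let $\tau=1$, and let $n\ge70000\,\lambda^2\ln^3(200m)$ be an integer. There are a data distribution and a network with one trainable block, some fixed edges and $N=6n+2$ ReLU units, with the following property. With probability at least $0.9$, $J$ has a strict local minimum $w$ such that:*

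1. *$\widehat R(w)=0$ and $R(w)\ge1-1/m$;*
2. *$\|\nabla M_i^\theta(w)\|\le1$ for all $i$ and all $\theta\in\mathcal G(w)$, and $|\langle w,w-a\rangle|\le m/\lambda$;*
3. *$w$ is regular, with $\kappa=1$, $b=0$ and $\gamma\le N^{-1/2}$.*

Property 2 gives $H\le1.25\,m/\lambda$, however the derivatives at kinks are chosen. So Theorem 10 would be false without $P$.

Conversely, in any network, properties 2 and 3 and Theorem 10 give

$$R\le2\widehat R+O\Big(\frac{\sqrt N}\lambda+\frac{\ln(5/\delta)}m\Big).$$

Minima with these properties therefore generalize when $\lambda\gg\sqrt N$, and can fail completely when $\lambda\ll\sqrt N/\ln^{3/2}m$.

The randomness of the anchor is also needed.

**Proposition 15** *Replace the anchor by $a=0$. There are a data distribution and a network with some fixed edges for which, with probability at least $0.99$, a strict local minimum has no kinks and satisfies $\|f_i\|=1$, $\|w\|^2\le m/\lambda^2$, $\widehat R=0$ and $R\ge1-1/m$.*

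## 8 CONCLUSION

We have shown that every local minimum of a randomly anchored ReLU network inherits the combined generalization bounds of its layers' linear models, up to a price for its kinks. We have also located the threshold at which that price becomes decisive.

The results concern exact local minima. The bounds are evaluated after training, and we have neither proved nor measured that they are small on practical tasks. Both lower bounds use fixed edges. Whether the price of kinks can be reduced for fully trainable layered networks remains open.

## A STANDARD FACTS

We use the following results.

* **Area formula** [12]. If $\Psi$ is a $C^1$ map from an $n$-manifold to $\mathbf R^n$ and $F\ge0$ is Borel, then $\int\sum_{q\in\Psi^{-1}(a)}F(q)\,da=\int F\,|\mathrm{Jac}\,\Psi|$. In particular, the critical values and the images of null sets are null.
* **Semialgebraic boundaries** [6]. The relative boundary of a semialgebraic subset of a semialgebraic manifold has smaller dimension than the manifold.
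* **Bézout's inequality** [6]. A system of $k$ polynomial equations of degree at most $L$ in $k$ unknowns has at most $L^k$ nonsingular solutions.
* **Pattern counting** [3, Lemma 17]. For $n\ge k$ polynomials $q_1,\dots,q_n$ of degree at most $L$ in $k$ variables, the vector $(\mathbf 1[q_s>0])_s$ takes at most $2(2enL/k)^k$ values.
* **Fischer's inequality** [13]. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.

## B PROOFS FOR SECTION 5

**Proof of Lemma 5.** Fix an example and suppress its index. Let $g=g(w)$, and give identity vertices the gate $1$. Let $\Delta_v$ be the gradient of the output of vertex $v$ under $\theta$, minus the same gradient under $g$. It vanishes at input vertices. The vertex values at $w$ agree under the two patterns, so the product rule gives

$$\Delta_v=\theta_v\sum_{u\to v}w_{uv}\Delta_u+(\theta_v-g_v)\nabla z_v ,$$

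where $w_{uv}$ is the weight of the edge. This is the linear network with gates $\theta$, with an extra source $\theta_v\nabla z_v$ added to the output of each kink. Propagating the sources to the output vertex gives (1).

Suppose that $0$ is not in the convex hull of $\{\nabla J^\theta(w):\theta\in\mathcal G(w)\}$. Then some direction strictly decreases all these functions $J^\theta$. They all equal $J$ at $w$, and at each nearby point $J$ equals one of them. So $w$ is not a local minimum. This proves that the weights $c_\theta$ exist. Substituting (1) gives (2), with $\mu_{u,i}=-r_i\sum_\theta c_\theta\theta_{u,i}d^\theta_{u,i}$. ∎

**Proof of Lemma 6.** Let $T$ be the subspace. Split $A=I+G+X$ into positive and negative parts, $A=A_+-A_-$. Since $A$ is positive definite on $T$, the rank of $A_-$ is at most $k$. Since $A\succeq-bI$, its trace is at most $kb$.

Let $\Pi$ be the orthogonal projector onto $T^\perp$, and put $Y=A_-+\Pi$. Then $Y\succeq0$ has rank at most $2k$ and trace at most $k(1+b)$. We have

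$$\det Q\le\det(A_+|_T)\le\det(A_++\Pi)=\det(A+Y).$$

The second inequality holds because the Schur complement of $A_+|_T$ in $A_++\Pi$ dominates the identity. By Fischer's inequality and $X_{jj}=0$,

$$\det(A+Y)\le\prod_j\det(I+G_{jj}+Y_{jj})\le\prod_j\det(I+G_{jj})\det(I+Y_{jj}).$$

If $k=0$, then $Y=0$ and we are done. Otherwise the matrices $Y_{jj}$ have at most $2kL$ nonzero eigenvalues in total, with sum at most $k(1+b)$. The arithmetic-geometric mean inequality finishes the proof. ∎

**Proof of Lemma 7.** Fix a pattern $g$. Let $V$ be the set on which the polynomials $z_\alpha^g$, $\alpha\in S$, vanish and have independent gradients. It is a semialgebraic manifold of dimension $p-k$. The sets $\{v\in V:g(v)=g\}$ partition $V_S$ as $g$ varies.

*Step 1: a map to anchors.* Let $T_v$ be the tangent space of $V$ at $v$. On the normal bundle of $V$, define

$$\Psi(v,\nu)=v+\lambda^{-1}\mathrm{proj}_{T_v}\nabla\mathcal L^g(v)+\nu .$$

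This map does not depend on the anchor. By (2), every local minimum with $g(w)=g$ and $S(w)=S$ satisfies $\Psi(w,\nu_w)=a$.

To compute the Jacobian, choose a local orthonormal normal frame $e_1(v),\dots,e_k(v)$, and write $\nu=\sum_s t_se_s(v)$. There are $C^1$ functions $\mu_\alpha$ with

$$\Psi=v+\lambda^{-1}\Big(\nabla\mathcal L^g(v)+\sum_{\alpha\in S}\mu_\alpha(v,t)\nabla z^g_\alpha(v)\Big).$$

The derivative in $t_s$ is $e_s$. The tangential part of the derivative in $v$ is

$$Q=\Big(I+\lambda^{-1}\nabla^2\mathcal L^g+\lambda^{-1}\sum_{\alpha\in S}\mu_\alpha\nabla^2z_\alpha^g\Big)\Big|_{T_v},$$

because the terms that differentiate $\mu_\alpha$ are normal. So the Jacobian with respect to $d\nu\,d\sigma(v)$ is $|\det Q|$. For the anchor $\Psi(v,\nu)$, the point $v$ is critical for $J^g|_V$, with Lagrange multipliers $\mu_\alpha$. Hence $\lambda Q$ is the Hessian of $J^g|_V$ at $v$.

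*Step 2: discarding a null set of anchors.* Consider the points of $V$ at which the sign vector of all pre-activations, with entries in $\{-,0,+\}$, is not locally constant along $V$. These points lie in the relative boundaries of finitely many semialgebraic sets, so they form a $\sigma$-null set. The part of the normal bundle above them has a null image under $\Psi$. The critical values of $\Psi$ are also null. Discard both sets of anchors, for each of the finitely many patterns $g$.

*Step 3: bounding the Jacobian.* Take a remaining anchor and a local minimum $w$ with $g(w)=g$ and $S(w)=S$. The signs are constant on $V$ near $w$. Therefore $J=J^\theta$ there for every $\theta\in\mathcal G(w)$. It follows that $Q\succeq0$, and $Q$ is nonsingular by Step 2.

The function $\bar J=\sum_\theta c_\theta J^\theta$ also equals $J^g$ on $V$ near $w$, and its full gradient vanishes at $w$. Thus $\lambda Q=\nabla^2\bar J(w)|_{T_w}$. By (1), $\nabla M_i^\theta(w)$ and $f_i$ have the same projection onto $T_w$. So $Q$ is the compression to $T_w$ of $I+G+X$, where

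$$G=\frac1\lambda\sum_i\ell_i''f_if_i^\top,\qquad X=-\frac1\lambda\sum_\theta c_\theta\sum_ir_i\nabla^2M_i^\theta(w).$$

The diagonal blocks of $X$ vanish, because $M_i^\theta$ is affine in each block. Also $\|X\|_{\rm op}\le b(w)$ and $\det(I+G_{jj})=\det(I+K_j/\lambda)$. Lemma 6 gives

$$\det Q\le\beta(w)^k\prod_j\det(I+K_j/\lambda).\tag{6}$$

*Step 4: integration.* Apply the area formula to $F/|\det Q|$ on the set where $g(v)=g$ and $\det Q\ne0$, and sum over $g$. Every local minimum with $S(w)=S$ is among the preimages counted, so

$$\int\sum_w\frac{F(w,\nu_w)}{\det Q}\,da\le\int_{V_S}\int_{\mathcal N_S(v)}F\,d\nu\,d\sigma .$$

Multiply and divide the integrand on the left by $\varphi(a)$, and use (6). ∎

**Proof of Lemma 8.** Let $Z$ be the $k\times p$ matrix with rows $\nabla z_\alpha$, so that $\Gamma=\det ZZ^\top$. For a set $A$ of $k$ coordinates, let $Z_A$ be the corresponding square submatrix. On each piece of $V_S$, the projection that deletes the coordinates in $A$ has Jacobian $|\det Z_A|/\sqrt\Gamma$.

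*Proof of (3).* By the Cauchy-Binet formula, $\sum_A|\det Z_A|/\sqrt\Gamma\ge1$. The Gaussian density of the deleted coordinates is at most $(2\pi\tau^2)^{-k/2}$. The area formula therefore gives

$$\int_{V_S}\varphi\,d\sigma\le p^k(2\pi\tau^2)^{-k/2}\,n_*,$$

where $n_*$ bounds the number of points of $V_S$ with $\det Z_A\ne0$ and with prescribed coordinates outside $A$.

Fix those coordinates, which leaves $k$ variables. Only the gates on the examples in $I(S)$ matter, and there are at most $k$ such examples. Group the ReLU units by the largest number of ReLU units on a path ending at them. There are at most $D$ groups. Given the gates of the earlier groups, the pre-activations of a group are at most $Nk$ fixed polynomials of degree at most $L$. They produce at most $2(2eNL)^k\le(4eNL)^k$ patterns. So at most $(4eNL)^{kD}$ patterns occur in all. By Bézout's inequality, each contributes at most $L^k$ points. Hence $n_*\le[L(4eNL)^D]^k$.

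*Proof of (4).* Let $S_j$ consist of the pairs in $S$ of level $j$. Let $B_j$ be the matrix with rows $h_\alpha$, $\alpha\in S_j$. It depends only on the blocks before $j$, and $\Gamma_0=\prod_j\det B_jB_j^\top$. We may restrict the integral to the set where $\Gamma_0>0$.

There, let $A_j$ be the first set of $|S_j|$ coordinates of block $j$ on which $B_j$ has a nonsingular submatrix $B_j'$. Partition the domain according to $A=\bigcup_jA_j$. The matrix $Z_A$ is block triangular, so $|\det Z_A|=\prod_j|\det B'_j|$. On each part, the projection deleting $A$ is injective, since the equations determine the deleted coordinates one block at a time. The integral thus equals

$$\sum_A\int\prod_{j=1}^L\varphi_j(v_j)\,\frac{\sqrt{\det B_jB_j^\top}}{|\det B_j'|}\ dv_{A^c},$$

where $\varphi_j$ is the Gaussian density on block $j$, and each integral runs over the projection of its part.

The earlier blocks determine $A_j$. Given those blocks, the integral of the $j$th factor over the free coordinates of block $j$ is at most the surface integral of $\varphi_j$ over an affine subspace of codimension $|S_j|$. That is at most $(2\pi\tau^2)^{-|S_j|/2}$. Integrating from $j=L$ down to $j=1$ gives (4). ∎

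## C PROOF OF THEOREM 9

Fix $S$ with $|S|=k$, and let $I=I(S)$. The function $\mathcal E_I(v,\cdot)$ has mean at most one and does not depend on the examples in $I$. The objects $V_S$, $\Gamma$ and $\Gamma_0$ depend on no other examples. So after conditioning on the examples in $I$, Tonelli's theorem removes $\mathcal E_I$ from the expected integrals below. We also use the identity

$$\|w\|^2-\|a\|^2+\|w-a\|^2=2\langle w,w-a\rangle.\tag{7}$$

*The price $P_1$.* In Lemma 7, take $F(v,\nu)=\mathcal E_I(v,\mathcal D)\,\varphi(v)\,e^{-\|\nu\|^2/2\tau^2}$. Since $\|\nu_w\|\le\|w-a\|$, identity (7) shows that each summand on the left is at least $\mathcal E_I\,e^{-H}\beta^{-k}$. On the right, the integral over $\nu$ contributes $(2\pi\tau^2)^{k/2}$. By (3),

$$\mathbf E\sum_{w:\,S(w)=S}\mathcal E_I\,e^{-H}\beta^{-k}\le\big[pL(4eNL)^D\big]^k .$$

For $k=0$ this holds with right side $1$, and we put $P_1=0$. By the definition of $P_1$,

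$$e^{k-P_1}=\beta^{-k}(4Nm)^{-k}\big[pL(4eNL)^D\big]^{-k}.$$

Summing over all $S$ gives

$$\mathbf E\sum_w\mathcal E_{I(S(w))}\,e^{k-H-P_1}\le\sum_{k\ge0}\binom{Nm}k(4Nm)^{-k}\le e^{1/4}.\tag{8}$$

*The price $P_2$.* Let $k\ge1$. Put $s(v)=\gamma\kappa\beta/(\lambda\tau)$, which does not depend on the anchor. For a regular $v$ with $S(v)=S$, define the parallelotope

$$\Lambda(v)=\frac1\lambda\Big\{\mathrm{proj}_{\mathcal N_S(v)}\nabla\mathcal L^{g(v)}(v)+\sum_{\alpha\in S}\mu_\alpha\nabla z_\alpha(v):\ |\mu_\alpha|\le\gamma(v)\Big\}.$$

Its volume is $(2\gamma/\lambda)^k\sqrt\Gamma$. Kinks outside $S$ have zero gradient, so (2) shows that $\nu_w\in\Lambda(w)$ at every regular local minimum with $S(w)=S$.

For an integer $n\ge1$, let $U_n$ be the set of regular $v$ with $eNm\,s(v)\le n$. In Lemma 7, take

$$F(v,\nu)=\mathcal E_I(v,\mathcal D)\,\varphi(v)\,\beta(v)^k\ \mathbf 1\big[v\in U_n,\ S(v)=S,\ \nu\in\Lambda(v)\big].$$

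By (7), the summand of each minimum in $U_n$ is at least $\mathcal E_I\,e^{-H}$. The integral of $F$ over $\nu$ is either zero or

$$\mathcal E_I\,\varphi\,\Big(\frac{2\gamma\beta}\lambda\Big)^k\sqrt\Gamma=\mathcal E_I\,\varphi\sqrt{\frac{\Gamma_0}\Gamma}\,(2\tau s)^k\le\mathcal E_I\,\varphi\sqrt{\frac{\Gamma_0}\Gamma}\Big(\frac{2\tau n}{eNm}\Big)^k .$$

By (4) and $2<\sqrt{2\pi}$, its expected integral over $V_S$ is at most $(n/(eNm))^k$. Multiply by $e^k$ and sum over $S$:

$$\mathbf E\sum_{w\in U_n}\mathcal E_{I(S(w))}\,e^{k-H}\le\sum_{k\ge1}\binom{Nm}k\Big(\frac n{Nm}\Big)^k\le e^n-1 .$$

A regular minimum belongs to $U_n$ for $n=\max\{1,\lceil eNms\rceil\}$, and for this $n$ we have $P_2=6Nms\ge2(n-1)$. Therefore

$$\mathbf E\sum_{w\text{ regular}}\mathcal E_{I(S(w))}\,e^{k-H-P_2}\le\sum_{n\ge1}(e^n-1)e^{-2(n-1)}=\frac{e^3}{e^2-1}.\tag{9}$$

Since $e^{-\min\{P_1,P_2\}}\le e^{-P_1}+e^{-P_2}$, adding (8) and (9) bounds the expectation in the theorem by $1.3+3.2<5$.

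Under the bounded differences assumption, $\mathcal E\le e^{|I|}\mathcal E_I\le e^k\mathcal E_I$. Markov's inequality, applied to the whole sum, then gives (5) for all minima at once. ∎

## D PROOFS FOR SECTION 7

In both proofs, $x$ is uniform on the standard basis of $\mathbf R^q$ with $q=100m^2$, and the label is always $1$. The training inputs are distinct except with probability at most $0.005$. Define

$$\chi(s)=-2+12\big[\mathrm{relu}(s-\tfrac13)-\mathrm{relu}(s-\tfrac23)\big].$$

This function equals $-2$ for $s\le1/3$ and $2$ for $s\ge2/3$.

**Proof of Theorem 14.** Put $\omega=\ln(200m)$ and $\varepsilon=1/(4\sqrt{n\omega})$. Let $\psi$ be the trapezoid that equals $1$ on $[-\eta,\eta]$ and $0$ outside $[-2\eta,2\eta]$. It uses four ReLU units. We choose $\eta\in(0,1/(200nm)]$ below. The trainable parameters are $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbf R^q$, and

$$M_w(x)=\varepsilon\sum_{j=1}^n\big[\mathrm{relu}\langle v_j,x\rangle-\mathrm{relu}\langle u_j,x\rangle\big]+\chi\Big(\sum_{j=1}^n\psi(\langle u_j,x\rangle)\Big).$$

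The inner products are computed at identity vertices, and all later edges are fixed. There are $6n+2$ ReLU units. The objective separates over the $q$ coordinates.

*The candidate.* On coordinates absent from the sample, set $w=a$. On a training coordinate, write $a_j,a_j'$ for the anchors of the scalars $u_j,v_j$. For $\rho\ge0$, put

$$u_j(\rho)=\min\{a_j,0\}+\mathrm{relu}(a_j-\rho),\qquad v_j(\rho)=a_j'+\rho\,\mathbf 1[a_j'>0],$$

and let $F(\rho)=\varepsilon\sum_j[\mathrm{relu}\,v_j(\rho)-\mathrm{relu}\,u_j(\rho)]$. The function $F$ is continuous and nondecreasing. So there is a unique $\rho\in(0,\varepsilon/\lambda)$ with

$$\rho=\frac{\varepsilon r}\lambda,\qquad r=\frac1{1+e^{2+F(\rho)}}.$$

This defines $w$ without reference to $\eta$. A random variable has at most countably many atoms, so we can choose $\eta$ such that almost surely no coordinate of $w$ equals $\pm\eta$ or $\pm2\eta$.

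*Every training example has a kink.* The variable $F(0)$ has mean zero and is $\varepsilon\sqrt{2n}$-Lipschitz in the anchors. Gaussian concentration gives

$$\Pr\big(|F(0)|>\tfrac12\big)\le2e^{-\omega}=\frac1{100m}.$$

Also $0\le F(\rho)-F(0)\le2n\varepsilon^2/\lambda\le1/2$. So if $|F(0)|\le1/2$, then $|F(\rho)|\le1$, $r>1/22$, and $\rho>\rho_0:=\varepsilon/(22\lambda)$.

The Gaussian density exceeds $1/3$ on $[0,\rho_0]$. The probability that no $a_j$ lies in this interval is therefore at most

$$e^{-n\rho_0/3}=\exp\Big(-\frac{\sqrt n}{264\,\lambda\sqrt\omega}\Big)\le e^{-\omega}.$$

By a union bound, the following holds with probability at least $0.98$. The training inputs are distinct, and each of them has $|F(\rho)|\le1$ and some $u_j=0$. Assume this event.

*Local minimality.* On each training example the argument of $\chi$ is at least $1$, so $\chi$ is constantly $2$ near $w$. Almost surely no $v_j$ is zero. Near $w$, each loss term is thus a decreasing convex function of a concave function, and $J$ is strongly convex there. Its optimality conditions on a training coordinate are

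$$\lambda(v_j-a_j')=\varepsilon r\,\mathbf 1[v_j>0],\qquad\lambda(a_j-u_j)\in\varepsilon r\,\partial\,\mathrm{relu}(u_j).$$

They hold by construction, so $w$ is a strict local minimum.

*Property 1.* Each training output is $2+F(\rho)\ge1$. An unseen coordinate has negative output unless $|F(0)|>1/2$ or some $|a_j|\le2\eta$. This exception has probability at most $1/(100m)+2n\eta\le1/(50m)$. By Markov's inequality, the fraction of exceptional coordinates is at most $0.4/m$ with probability at least $0.95$. The training coordinates form a fraction $0.01/m$. Hence $R(w)\ge1-1/m$. The total failure probability is at most $0.07$.

*Properties 2 and 3.* Both units of $\chi$ are active on the training examples, so their contributions to every derivative cancel. Thus $\|\nabla M_i^\theta\|^2\le2n\varepsilon^2\le1$. Each training coordinate contributes $\rho F(\rho)/\varepsilon=rF(\rho)/\lambda$ to $\langle w,w-a\rangle$, which proves property 2.

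The only kinks are at the units $\mathrm{relu}\langle u_j,x\rangle$. These units are direct, and the gradients of their kinks are distinct coordinate vectors. So $w$ is regular with $\kappa=1$. Each $M_i^\theta$ is affine, so $b=0$. Finally, $\gamma\le\varepsilon\le N^{-1/2}$. ∎

**Proof of Proposition 15.** Take $M_w(x)=\langle w,x\rangle+\chi(22\lambda\langle w,x\rangle)$ with $w\in\mathbf R^q$, and suppose that the training inputs are distinct. Set the unseen coordinates of $w$ to zero. Set each training coordinate to the solution $s$ of $\lambda s=1/(1+e^{2+s})$.

Then $1/(22\lambda)<s<1/\lambda$. So $\chi$ is locally constant on the training examples, there are no kinks, and $\|f_i\|=1$. The objective is strongly convex near $w$ and stationary at $w$. The output is $2+s$ on the training inputs and $-2$ on all others. ∎
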